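# Sharp Rates of Descent on a Smooth Gap Function for Strongly Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of line-search descent on Mastroeni's regularized gap function, with a fixed metric and regularization parameter. The setting is that of a recent theorem of Alshahrani, who left the R-linear rate open. The bifunction is $C^1$, strongly monotone and convex in its second argument, the gap has a Lipschitz gradient, and the direction satisfies a sufficient-descent condition. We prove that the gap is then $o(1/k)$, and $O(k^{-(1+\nu)/(1-\nu)})$ if the bifunction has a $\nu$-Hölder gradient, $0<\nu<1$. Both bounds are optimal, so the rate need not be R-linear. The lower bounds hold for every choice of steps in $[0,1]$, on problems whose gap is exactly a multiple of the squared distance to the solution. An additional Lipschitz-type condition gives an R-linear rate for every regularization parameter. On polyhedra, with step cap one and Armijo constant below $1/2$, the worst case depends on the number of active constraints with zero multiplier. It is R-linear for none, $\exp(-\Theta(\sqrt k))$ for one, and polynomial for two or more.

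**Keywords**: equilibrium problem; gap function; non-monotone line search; lower bound; strict complementarity.

**AMS Subject Classification**: 90C33; 65K15; 47J20; 90C60.

## 1. Introduction

Consider a nonempty closed convex set $K\subseteq\mathbb R^n$ and a bifunction $G\colon K\times K\to\mathbb R$ that vanishes on the diagonal. The *equilibrium problem* [1] asks for $x^*\in K$ with
$$G(x^*,z)\ge0\qquad\forall\,z\in K.\tag{EP}$$
When $G(x,\cdot)$ is convex, the solutions are the zeros of Mastroeni's *regularized gap* [2],
$$g_\alpha(x)=-\min_{z\in K}\Big\{G(x,z)+\tfrac1{2\alpha}\|z-x\|^2\Big\},\qquad\alpha>0.\tag{1}$$
The minimizer $y_\alpha(x)$ in (1) also supplies a search direction. *Gap descent* is the iteration
$$x_{k+1}=x_k+\lambda_kd(x_k),\qquad d(x)=y_\alpha(x)-x,\qquad\lambda_k\in[0,1].\tag{2}$$

Alshahrani [3] analyses (2) with a non-monotone Armijo rule. For strongly monotone variational inequalities and small $\alpha$ he obtains an R-linear rate. For (EP) he assumes a strongly monotone $C^1$ bifunction, a Lipschitz gradient $\nabla g_\alpha$, and a direction condition. He proves convergence and, for large $\alpha$, a quadratic error bound [3, Theorem 5.18]. The R-linear rate is the first open question of that paper. Its Remark 5.21 proposes a contraction argument under a Lipschitz-type condition, and notes that contraction and the error bound make opposite demands on $\alpha$.

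We settle this question. The stated hypotheses do not give a linear rate. With the Lipschitz-type condition they do, for every $\alpha$. The obstruction lies at the boundary of $K$. If the reflected point $x-2d(x)$ is feasible, monotonicity forces the slope of the gap along $d(x)$ to be comparable to the gap itself. Conversely, very short directions that point away from nearby faces of a box can be realized by a strongly monotone bifunction with a quadratic gap.

Descent on regularized gaps goes back to Fukushima [4] for variational inequalities. For equilibrium problems, gap and D-gap methods and their error bounds are developed in [2,5,6,7], and the monotonicity conditions behind them are compared in [8]. These works concern global convergence. For the method studied here, the argument of [3, Corollary 5.6] gives $O(k^{-1/2})$ for the best gap value. We know of no earlier lower bound under its hypotheses.

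Linear rates for iterations and flows built from $y_\alpha$ are known under Lipschitz-type conditions with $\alpha$ small [9,10]. For variational inequalities, linear rates of D-gap descent follow from Kurdyka–Łojasiewicz inequalities [11]. Our upper bounds use the standard passage from such an inequality to a rate [12] and the standard identification of exposed faces [13]. Our construction borrows the logarithmic barrier of interior-point theory [14], with weights that depend on the point.

Under the hypotheses of [3], restated in Assumption 3.1, we prove the following.

1. The gap is $o(1/k)$. It is $O(k^{-(1+\nu)/(1-\nu)})$ if $\nabla G$ is $\nu$-Hölder with $0<\nu<1$. It converges R-linearly for every $\alpha$ if $\nabla G$ is Lipschitz or $G$ is of Lipschitz type (Theorem 4.1).
2. Both sublinear bounds are optimal on a box in $\mathbb R^9$, for all step sequences in $[0,1]$ and an open set of starting points (Theorem 5.5).
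3. Let $K$ be a polyhedron, $\nabla G$ be $\nu$-Hölder with $0<\nu<1$, and $\nabla g_\alpha$ be Lipschitz near $x^*$. With step cap one and Armijo constant below $1/2$, the worst case over all dimensions is as follows (Theorems 4.1, 4.4, 5.6 and 5.7).

| Active constraints with zero multiplier | Worst-case decay of $g_\alpha(x_k)$ |
|---|---|
| none | R-linear |
| one | $\exp(-\Theta(\sqrt k))$ |
| two or more | $\Theta(k^{-(1+\nu)/(1-\nu)})$ |

Section 2 collects the tools, and Section 3 states the algorithm and assumptions. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $G(x,x)=0$, $G(x,\cdot)$ is convex, and $G$ is $C^1$ on $K\times K$ with partial gradients $\nabla_1G$ and $\nabla_2G$. We fix $\alpha$ and write $g=g_\alpha$. We use the Euclidean metric, to which any fixed scaling matrix reduces by a linear change of variables.

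The letters $C$ and $a$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and $x_0$, but not on $k$ or on the running point.

### 2.1 Monotonicity and the gap

**Definition 2.1.** The bifunction $G$ is *strongly monotone* with modulus $c>0$ if $G(x,z)+G(z,x)\le-c\|x-z\|^2$ on $K\times K$. It is of *Lipschitz type* if there are $c_1,c_2>0$ with
$$G(x,y)+G(y,z)\ge G(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad\forall\,x,y,z\in K.$$

**Proposition 2.2** (Regularized gap; cf. [2,5]).

(i) The gap is nonnegative, and $x$ solves (EP) if and only if $g(x)=0$, equivalently $d(x)=0$. Moreover $g\in C^1$ and
$$\nabla g(x)=-\nabla_1G(x,y_\alpha(x))+d(x)/\alpha.\tag{3}$$

(ii) If $G$ is strongly monotone with modulus $c$ and $x^*$ solves (EP), then
$$g(x)\ge\tfrac c2\min\{1,\alpha c\}\,\|x-x^*\|^2\qquad\forall\,x\in K.\tag{4}$$

**Proof.** Part (i) is [2, Theorem 2.1] with the quadratic regularizer. For (ii), strong monotonicity gives $G(x,x^*)\le-c\|x-x^*\|^2$. Insert $z=x+t(x^*-x)$ in (1), with $t=\min\{1,\alpha c\}$. By convexity, $g(x)\ge(tc-t^2/(2\alpha))\|x-x^*\|^2$, which implies (4). ∎

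### 2.2 Polyhedra

Let $K=\{x:h_i(x)\ge0\text{ for all }i\}$ with finitely many affine $h_i$. Hoffman's bound [15] states that
$$\operatorname{dist}(z,K)\le C\max_i(-h_i(z))_+\qquad\forall\,z\in\mathbb R^n.$$
A solution $x^*$ minimizes $G(x^*,\cdot)$ over $K$. Hence there are multipliers $\mu_i\ge0$ with $\nabla_2G(x^*,x^*)=\sum_i\mu_i\nabla h_i$ and $\mu_ih_i(x^*)=0$. We fix one such choice.

**Definition 2.3.** Constraint $i$ is *weakly active* if $h_i(x^*)=0$ and $\mu_i=0$.

### 2.3 A smooth maximum

We use the standard regularized maximum [16]. Let $\varrho$ be a smooth even probability density supported in $[-\frac1{24},\frac1{24}]$, and set
$$\mathcal M(t_1,t_2,t_3)=\int_{\mathbb R^3}\max_i(t_i+\xi_i)\,\varrho(\xi_1)\varrho(\xi_2)\varrho(\xi_3)\,d\xi.$$
This function is smooth, convex and nondecreasing in each argument, with bounded first and second derivatives. Adding a constant to all arguments adds it to $\mathcal M$, and
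$$\max_it_i\le\mathcal M(t)\le\max_it_i+\tfrac1{24}.$$
An argument lying at least $\frac1{12}$ below another has no effect on the value. In particular, $\mathcal M(t)=t_i$ if $t_i$ exceeds both other arguments by at least $\frac1{12}$.

## 3. The gap-function algorithm

The following is the equilibrium branch of [3, Algorithm 1]. Its reference value is a moving average in the manner of Zhang and Hager [17].

> **Algorithm 1.** Choose $x_0\in K$, $\delta_1,\sigma\in(0,1)$, $\delta_2>0$, $\lambda_{\max}\in(0,1]$ and $0\le\eta_k\le\eta_{\max}<1$. Set $\mathcal T_0=g(x_0)$. For $k=0,1,\dots$:
>
> 1. Compute $y_k=y_\alpha(x_k)$, $d_k=y_k-x_k$ and $\psi_k=-\langle\nabla g(x_k),d_k\rangle$. Stop if $d_k=0$.
> 2. Let $\lambda_k$ be the first number $\lambda=\sigma^j\min\{\psi_k/\|d_k\|^2,\lambda_{\max}\}$, $j=0,1,\dots$, with
> $$g(x_k+\lambda d_k)\le\mathcal T_k-\delta_1\lambda\psi_k-\delta_2\lambda^2\|d_k\|^2.$$
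> 3. Set $x_{k+1}=x_k+\lambda_kd_k$ and $\mathcal T_{k+1}=\eta_{k+1}\mathcal T_k+(1-\eta_{k+1})g(x_{k+1})$.

**Assumption 3.1.**

(i) $G$ is strongly monotone with modulus $c$, and (EP) has a solution $x^*$.

(ii) $\nabla g$ is $L_g$-Lipschitz on a set containing all segments $[x_k,y_k]$.

(iii) There is $\kappa>0$ with $\psi_k\ge\kappa\|d_k\|^2$ for all $k$.

Theorem 5.18(ii) of [3] also requires $\alpha>1/(2c)$. Our upper bounds do not need this restriction, and our examples satisfy it. We assume that the algorithm does not stop, since otherwise there is nothing to bound.

**Lemma 3.2** (Two-step decrease; cf. [3, Lemma 5.3]). Under Assumption 3.1, the steps satisfy $\lambda_k\ge\lambda_{\min}>0$, the sequence $\mathcal T_k$ is nonincreasing, and $0<g(x_k)\le\mathcal T_k$. With $\Delta_k=\mathcal T_{k-1}-\mathcal T_{k+1}$,
$$\|d_k\|^2+\psi_k\le C\Delta_k,\qquad\mathcal T_{k-1}\le g(x_k)+C\Delta_k\qquad(k\ge1).\tag{5}$$
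The iterates are bounded, $\Delta_k\to0$, and $d_k\to0$.

**Proof.** Suppose $g(x_k)\le\mathcal T_k$. By (ii) and (iii), every trial step $\lambda\le(1-\delta_1)\kappa/(L_g/2+\delta_2)$ is accepted. The first trial is at least $\min\{\kappa,\lambda_{\max}\}$, so the steps are bounded below. Acceptance gives $g(x_{k+1})\le\mathcal T_{k+1}\le\mathcal T_k$, which completes the induction. Moreover,
$$\mathcal T_k-\mathcal T_{k+1}\ge(1-\eta_{\max})\big(\mathcal T_k-g(x_{k+1})\big)\ge(1-\eta_{\max})\delta_1\lambda_{\min}\psi_k.$$
Using this at $k$ and at $k-1$ proves (5). The iterates are bounded by (4). Finally, $\Delta_k\to0$ because $\mathcal T_k$ converges. ∎

## 4. Convergence analysis

We state the rates for the gap. By (4), the same upper bounds hold for $\|x_k-x^*\|^2$.

### 4.1 General convex sets

**Theorem 4.1** (Rates from regularity). Under Assumption 3.1, the following hold for every $\alpha>0$.

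(i) $g(x_k)=o(1/k)$.

(ii) If $\nabla_1G$ is $\nu$-Hölder on bounded sets, with $0<\nu<1$, then $g(x_k)=O(k^{-(1+\nu)/(1-\nu)})$.

(iii) If $\nabla_1G$ is Lipschitz on bounded sets, or $G$ is of Lipschitz type, then $g(x_k)\to0$ R-linearly.

**Proof.** Put
$$\epsilon_k=\max_{0\le t\le1}\|\nabla_1G(x_k+td_k,y_k)-\nabla_1G(x_k,y_k)\|.$$
Since $G(y_k,y_k)=0$, the mean value theorem and (3) give
$$g(x_k)\le G(y_k,y_k)-G(x_k,y_k)\le\psi_k+\|d_k\|^2/\alpha+\epsilon_k\|d_k\|.$$
Hence, by (5),
$$\mathcal T_{k-1}\le C\big(\Delta_k+\epsilon_k\sqrt{\Delta_k}\big).\tag{6}$$

(i) Uniform continuity on compact sets gives $\epsilon_k\to0$. Thus
$$\mathcal T_{k+1}^{-1}-\mathcal T_{k-1}^{-1}\ge\Delta_k/\mathcal T_{k-1}^2\to\infty,$$
and $k\mathcal T_k\to0$.

(ii) Here $\epsilon_k\le C\Delta_k^{\nu/2}$. With $p=2/(1+\nu)$, inequality (6) yields $\Delta_k\ge a\mathcal T_{k-1}^p$. Therefore
$$\mathcal T_{k+1}^{1-p}-\mathcal T_{k-1}^{1-p}\ge(p-1)\mathcal T_{k-1}^{-p}\Delta_k\ge a.$$
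Summing gives $\mathcal T_k=O(k^{-1/(p-1)})$, and $1/(p-1)=(1+\nu)/(1-\nu)$.

(iii) It suffices to show $\mathcal T_{k-1}\le C\Delta_k$, since then $\mathcal T_{k+1}\le(1-1/C)\mathcal T_{k-1}$. For Lipschitz $\nabla_1G$ this follows from (6).

Suppose $G$ is of Lipschitz type, and drop the index $k$. Optimality of $y$ gives $G(x,z)-G(x,y)\ge-\langle d,z-y\rangle/\alpha$ for $z\in K$. Let $t=\min\{1,1/(4\alpha c_2)\}$ and $z_t=y+t(z-y)$. Convexity and the Lipschitz-type inequality at $(x,y,z_t)$ give
$$tG(y,z)\ge G(y,z_t)\ge-\tfrac t\alpha\langle d,z-y\rangle-c_1\|d\|^2-c_2t^2\|z-y\|^2.$$
Divide by $t$, add $\|z-y\|^2/(2\alpha)$, and minimize over $z$. This gives $g(y)\le(1/\alpha+c_1/t)\|d\|^2$. Consequently
$$g(x_k)\le g(y_k)+\psi_k+\tfrac{L_g}2\|d_k\|^2\le C\Delta_k,$$
and (5) completes the proof. ∎

### 4.2 The role of the constraints

The next estimate uses monotonicity in place of further regularity of $G$.

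**Lemma 4.2** (Reflection). Suppose Assumption 3.1 holds and $\nabla g$ is Lipschitz on a neighbourhood of $x^*$ in $K$. Let $\rho_k=\operatorname{dist}(x_k-2d_k,K)$. Then, for all large $k$,
$$\mathcal T_{k-1}\le C(\Delta_k+\rho_k).\tag{7}$$

**Proof.** Let $z_k$ be the projection of $x_k-2d_k$ onto $K$. Then $\|z_k-x_k\|\le2\|d_k\|$, and both points tend to $x^*$.

The vectors $f_k=\nabla_2G(x_k,x_k)$ are bounded. Convexity gives $\langle f_k,d_k\rangle\le G(x_k,y_k)\le-g(x_k)$, and hence
$$G(x_k,z_k)\ge\langle f_k,z_k-x_k\rangle\ge2g(x_k)-C\rho_k.$$
Use $x_k$ as a test point in the definition of $g(z_k)$. Since $-G(z_k,x_k)\ge G(x_k,z_k)$,
$$g(z_k)\ge2g(x_k)-C\rho_k-\tfrac2\alpha\|d_k\|^2.$$
On the other hand, Lipschitz continuity of $\nabla g$ gives
$$g(z_k)\le g(x_k)+2\psi_k+C\rho_k+C\|d_k\|^2.$$
Compare these bounds and apply (5). ∎

**Remark 4.3.** If $x^*$ lies in the relative interior of $K$, then $\rho_k=0$ for large $k$. Under the hypotheses of the lemma, convergence is then R-linear.

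**Theorem 4.4** (Polyhedra). Under the hypotheses of Lemma 4.2, let $K$ be a polyhedron.

(i) If no constraint is weakly active, then $g(x_k)\to0$ R-linearly.

(ii) If exactly one constraint is weakly active, then $g(x_k)\le Ce^{-a\sqrt k}$. If also $\lambda_{\max}<1$, then $g(x_k)\to0$ R-linearly.

**Proof.** Put $f^*=\nabla_2G(x^*,x^*)$. The vectors $-\nabla_2G(x_k,y_k)-d_k/\alpha$ are normal to $K$ at $y_k$ and tend to $-f^*$. A polyhedron has finitely many normal cones, all closed. So $-f^*$ is normal at $y_k$ for large $k$, and
$$0=\langle f^*,y_k-x^*\rangle=\sum_i\mu_ih_i(y_k).$$
If $\mu_i>0$, it follows that $h_i(y_k)=0$ and $h_i(x_k-2d_k)=3h_i(x_k)\ge0$. Constraints inactive at $x^*$ also hold at $x_k-2d_k$ for large $k$. Only weakly active constraints can therefore be violated. In case (i), $\rho_k=0$ and (7) gives the result.

In case (ii), let $h$ be the weakly active constraint and $\beta_k=h(y_k)-h(x_k)$. We consider only large $k$, for which also $\mathcal T_{k-1}\le1$. Hoffman's bound and (7) give a constant $C_1\ge1$ with
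$$\mathcal T_{k-1}\le C_1\big(\Delta_k+(2\beta_k-h(x_k))_+\big).$$
Set $q=1-1/(2C_1)$. Call $k$ *fast* if $\mathcal T_{k+1}\le q\mathcal T_{k-1}$, and *slow* otherwise. A slow index satisfies $2\beta_k\ge h(x_k)+\mathcal T_{k-1}/(2C_1)$, so
$$h(x_{k+1})\ge(1+\lambda_{\min}/2)\,h(x_k)+a\mathcal T_{k-1}.\tag{8}$$

Let $I_j$ be the interval of indices with $q^{j+1}<\mathcal T_{k-1}\le q^j$. All its elements, except possibly the last two, are slow. By (8), the first slow step raises $h$ to at least $aq^{j+1}$, and each further one multiplies it by at least $1+\lambda_{\min}/2$. Since $h(x_k)$ is bounded, $|I_j|\le C(j+1)$. Thus $\mathcal T_k\le q^j$ after $O(j^2)$ steps, which is the first claim.

Now let $\lambda_{\max}<1$. Every step satisfies $h(x_{k+1})\ge(1-\lambda_{\max})h(x_k)$. If a slow index occurs, then $h$ is positive after it. If $S$ of the next $N$ indices are slow, boundedness of $h$ gives
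$$(1+\lambda_{\min}/2)^S(1-\lambda_{\max})^{N-S}\le C.$$
So at least $aN-C$ of these indices are fast, which also holds if no slow index occurs. Each fast index reduces the nonincreasing product $\mathcal T_{k-1}\mathcal T_k$ by the factor $q$. This proves R-linear convergence. ∎

## 5. Lower bounds

Fix $\alpha>0$ and any $\tau\ge8/\alpha$. For $m\ge1$ let $K_m=[-1,1]\times[0,1]^m$. We write its points as $x=(s,u)$, with $u\in[0,1]^m$, and put $r=\|x\|$.

**Definition 5.1.** A *model problem* is a $C^1$ bifunction $G$ on $K_m\times K_m$ that vanishes on the diagonal, is convex in its second argument, is strongly monotone with modulus $\tau/4$, and satisfies
$$\nabla_2G(0,0)=0,\qquad g(x)=\tau\|x\|^2,\qquad\langle\nabla g(x),d(x)\rangle\le-2\tau\|d(x)\|^2\quad\forall\,x\in K_m.$$

A model problem has the solution $x^*=0$, with exactly $m$ weakly active constraints. From every starting point it satisfies Assumption 3.1 and all hypotheses of [3, Theorem 5.18], including $\alpha>1/(2c)$.

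**Remark 5.2** (Unit steps). On a model problem, $\langle y_k,d_k\rangle\le0$, so exact line search on $[0,1]$ returns $\lambda_k=1$. Also
$$g(y_k)-g(x_k)=-\psi_k+\tau\|d_k\|^2\le-\psi_k/2.$$
If $\lambda_{\max}=1$, $\delta_1<\frac12$, and we choose $\tau\ge\max\{\frac12,\delta_2/(1-2\delta_1)\}$, then Algorithm 1 takes $\lambda_k=1$ at every step as well.

### 5.1 Bifunctions with a prescribed direction

The construction has two ingredients. A *width* is a $C^2$ function $w\colon(0,\infty)\to(0,\infty)$ with
$$0\le rw'\le2w,\qquad r^2|w''|\le Cw,\qquad\frac{w(r)}r\to0\ \text{ and }\ \frac{r^2}{w(r)}\to0\ \text{ as }r\downarrow0.\tag{9}$$
The main example is $w(r)=r^p$, with $p=2/(1+\nu)$ and $0<\nu<1$.

A *weight* is a smooth map $\pi\colon\mathbb R^m\to\mathbb R^m$ with bounded second derivatives such that, for some $\pi_*>0$,
$$\pi_i\ge\pi_*,\qquad\sum_i\pi_i\le\tfrac12,\qquad\|\nabla\pi\|\le\pi_*/4.\tag{10}$$

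For $x\ne0$ put $v_i=u_i+w(r)$ and $\ell_i=\log(v_i/w(r))$. Define
$$F(x)=2x-r^2\Big(0,\frac{\pi_1(\ell)}{v_1},\dots,\frac{\pi_m(\ell)}{v_m}\Big),\qquad F(0)=0.$$
By (9), $F$ is continuous. The last $m$ coordinates $z_1,\dots,z_m$ of a point $z\in K_m$ are nonnegative, and $u_i\le v_i$. Hence
$$\langle F(x),z-x\rangle\le2\langle x,z-x\rangle+\tfrac12r^2=\|z\|^2-\|z-x\|^2-\tfrac12r^2.\tag{11}$$
The set
$$Y(x)=\big\{y\in K_m:\ \langle y,y-x\rangle\le0,\ \ \langle F(x),y-x\rangle\le-\tfrac32r^2\big\}$$
is convex and, by (11), contains $0$. Its points satisfy $\|y\|\le r$ and $\|y-x\|\le r$.

Call a $C^2$ function of $x\ne0$, or of $(x,z)$, *$w$-regular* on a set if its derivatives of orders $j=0,1,2$ are $O(w(r)^{-j})$ there. Sums, products and smooth functions of $w$-regular functions are $w$-regular. Note that $w(r)\le Cr$ on $K_m$.

**Proposition 5.3** (Realization). Let $y(x)\in Y(x)$ for $x\in K_m\setminus\{0\}$, and suppose $y(x)/r$ is $w$-regular. Then there is a model problem with $y_\alpha(x)=y(x)$ for all $x\ne0$. If $w(r)=r^{2/(1+\nu)}$, its gradient $\nabla G$ is $\nu$-Hölder.

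**Proof.** It suffices to treat $\tau=1$ and $\alpha\ge8$. In general, construct the bifunction for the parameter $\tau\alpha$ and multiply it by $\tau$. Set
$$\begin{aligned}
G_1(x,z)&=\langle F(x),z-x\rangle,\\
G_2(x,z)&=-r^2+\tfrac1{2\alpha}\big(\|z-y(x)\|^2-\|z-x\|^2\big),\\
G_3(x,z)&=-2r^2+\tfrac1{16}\|z-x\|^2.
\end{aligned}$$
Define
$$G=r^2\mathcal M\big(G_1/r^2,\,G_2/r^2,\,G_3/r^2\big)\quad(x\ne0),\qquad G(0,z)=\|z\|^2/16.$$
The first two pieces are affine in $z$ and the third is convex, so $G(x,\cdot)$ is convex. At $z=x$ we have $G_1=0$ and $G_2,G_3\le-\frac{15}{16}r^2$. Thus $G(x,x)=0$.

*Gap and direction.* At $z=y(x)$ we have $G_2\ge-\frac{17}{16}r^2$ and $G_1,G_3\le-\frac32r^2$, so $G=G_2$ there. Since $G\ge G_2$ everywhere,
$$G(x,z)+\tfrac1{2\alpha}\|z-x\|^2\ge-r^2+\tfrac1{2\alpha}\|z-y(x)\|^2,$$
with equality at $y(x)$. Therefore $y_\alpha(x)=y(x)$ and $g(x)=r^2$. Clearly $d(0)=0$ and $g(0)=0$. The inequality $\langle y,y-x\rangle\le0$ is exactly $\langle\nabla g,d\rangle\le-2\|d\|^2$.

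*Monotonicity of $F$.* Fix $x\ne0$ and a unit vector $\xi$, whose last $m$ coordinates are $\xi_1,\dots,\xi_m$. A dot denotes differentiation along $\xi$. With $b_i=r\xi_i/v_i$,
$$\langle\dot F,\xi\rangle=2+\sum_i\pi_ib_i^2-\sum_i\pi_ib_i\,\dot r\Big(2-\frac{rw'}{v_i}\Big)-r\langle b,\dot\pi\rangle.$$
By (9), $|\dot r(2-rw'/v_i)|\le2$ and $|r\dot\ell_i-b_i|\le2$. By (10),
$$|r\langle b,\dot\pi\rangle|\le\tfrac{\pi_*}4\|b\|\big(\|b\|+2\sqrt m\big)\le\tfrac{\pi_*}4\big(2\|b\|^2+m\big)\le\tfrac12\sum_i\pi_ib_i^2+\tfrac18.$$
Hence
$$\langle\dot F,\xi\rangle\ge\tfrac{15}8+\sum_i\pi_i\big(\tfrac12b_i^2-2|b_i|\big)\ge\tfrac78.$$
Integration along segments, with continuity at $0$, shows that $F$ is strongly monotone with modulus $\frac78$.

*Monotonicity of $G$.* Both $G_2$ and $G_3$ are at most $-\frac78r^2+\frac1{16}\|z-x\|^2$. If $G\ne G_1$, the properties of $\mathcal M$ give $G\le\max\{G_2,G_3\}+r^2/8$. Thus, also for $x=0$,
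$$G\le\max\{G_1,Q\},\qquad Q(x,z)=-\tfrac34\|x\|^2+\tfrac1{16}\|z-x\|^2.$$
Up to symmetry there are three sums to bound:
$$\begin{aligned}
G_1(x,z)+G_1(z,x)&\le-\tfrac78\|x-z\|^2,\\
Q(x,z)+Q(z,x)&\le-\tfrac14\|x-z\|^2,\\
Q(x,z)+G_1(z,x)&\le\tfrac14\|x\|^2-\tfrac12\|z\|^2-\tfrac{15}{16}\|x-z\|^2\le-\tfrac7{16}\|x-z\|^2.
\end{aligned}$$
The last line uses (11) and $\|x\|^2\le2\|z\|^2+2\|x-z\|^2$. So $G$ has modulus $\frac14$.

*Regularity.* Put $R=G-G_3$. If $\|z-x\|\ge40r$, then $G_3$ exceeds both other pieces by at least $r^2$. This follows from (11) and $G_2\le r\|z-x\|/8$. Hence $R=0$ there.

Suppose $x\ne0$ and $\|z-x\|\le40r$. Then $x/r$, $z/r$ and $(G_2-G_3)/r^2$ are $w$-regular. We have $v_i\ge w$, $\nabla v_i=O(1)$ and $\nabla^2v_i=O(1/w)$. So $\nabla^j\ell_i=O(w^{-j})$ for $j=1,2$, and $\pi(\ell)$ is $w$-regular.

The piece $G_1$ affects $G$ only where $G_1\ge G_3-r^2/12$. Since
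$$G_1\le81r^2-r^2\sum_i\pi_iz_i/v_i,$$
this forces $0\le z_i\le Cv_i$ for every $i$. On that set each $(z_i-u_i)/v_i$ is $w$-regular, and hence so is $(G_1-G_3)/r^2$. We conclude that
$$\|\nabla^jR(x,z)\|\le Cr^2w(r)^{-j}\qquad(j=0,1,2;\ x\ne0).\tag{12}$$
The case $j=0$ shows that $R$ has zero derivative at every $(0,z)$. The case $j=1$ and (9) then give $G\in C^1$.

Finally let $w=r^{2/(1+\nu)}$, so that $r^2=w^{1+\nu}$. Take two points of $K_m\times K_m$ at distance $\delta$, and let $r$ be the larger norm of their first components. If $\delta\ge\min\{w(r),r/2\}$, the gradients of $R$ differ by at most $Cw(r)^\nu\le C\delta^\nu$. Otherwise, (12) with $j=2$ along the segment bounds the difference by $Cw(r)^{\nu-1}\delta\le C\delta^\nu$. ∎

### 5.2 Slow orbits near the face $u=0$

We now keep the iterates at distance $O(w(r))$ from the $s$-axis. In the variable $U=u/w(r)$ we have $\ell_i=\log(1+U_i)$. The next lemma reduces the task to finding an invariant set for $U$.

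**Lemma 5.4** (Invariant tube). Let $\pi$ be a weight, $\Lambda\subseteq[0,1]$, and $\mathcal U\subset\mathbb R^m_+$ be nonempty and compact. Let $D$ be a smooth $\mathbb R^m$-valued map on a neighbourhood $\mathcal O$ of $\mathcal U$ in $\mathbb R^m_+$. Suppose that:

(a) $U+D(U)\ge0$ and $\sum_i\pi_i(\ell)D_i(U)/(1+U_i)\ge\frac32$ on $\mathcal O$;

(b) for some $\epsilon_*>0$, we have $(1+\lambda\epsilon)(U+\lambda D(U))\in\mathcal U$ whenever $U\in\mathcal U$, $\lambda\in\Lambda$ and $0\le\epsilon\le\epsilon_*$.

Then, for every $\nu\in(0,1)$, there are a model problem with $\nu$-Hölder gradient and a nonempty set $\Omega\subset K_m$ such that every sequence (2) with $x_0\in\Omega$ and $\lambda_k\in\Lambda$ satisfies
$$g(x_k)\ge a\,k^{-(1+\nu)/(1-\nu)}\qquad(k\ge1).\tag{13}$$
Likewise, for every positive sequence $\varepsilon_k\to0$, there are a model problem and a nonempty set $\Omega$ for which all such sequences satisfy
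$$g(x_k)\ge\varepsilon_k/k\qquad\text{for all large }k.\tag{14}$$
The constants do not depend on the steps. If $\mathcal U$ has nonempty interior, so does $\Omega$.

**Proof.** Fix a width $w$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\mathcal U$ and compactly supported in $\mathcal O$. For small $r$, $s>0$ and $U\in\operatorname{supp}\chi$, put
$$\hat y=\Big(\tfrac12\big(s+\sqrt{s^2-4w^2\langle U+D,D\rangle}\big),\ w(U+D)\Big).$$
This is well defined because $w/r\to0$ and $s/r\to1$. Direct substitution gives $\langle\hat y,\hat y-x\rangle=0$. In particular $\|\hat y\|\le r$ and $\langle x,\hat y-x\rangle\le0$. By (a), $\hat y\in Y(x)$. Also $\|\hat y-x\|\le Cw$.

Choose a small $r_*>0$ and a smooth cutoff $\chi_0$, with values in $[0,1]$, that equals one on $[0,r_*]$ and vanishes beyond $2r_*$. Set $y=\chi_0(r)\chi(U)\hat y$ for $s>0$, and $y=0$ elsewhere. On the support of the cutoffs $|s|\ge r/2$, so the sign restriction preserves smoothness. The functions $s/r$, $w/r$ and $U$ are $w$-regular there, and hence so is $y/r$. Moreover $y\in Y(x)$ by convexity. Proposition 5.3 therefore gives a model problem with $y_\alpha=y$.

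Let $\Omega=\{x\in K_m:s>0,\ r\le r_*,\ U\in\mathcal U\}$. It contains $(\sqrt{r^2-w^2\|U\|^2},\,wU)$ for all small $r$ and all $U\in\mathcal U$. It has nonempty interior if $\mathcal U$ does. For $x\in\Omega$, the point $x^+=x+\lambda d$ has a positive first coordinate, and its norm $r_+$ satisfies
$$r_+^2=r^2-\lambda(2-\lambda)\|d\|^2\ge r^2-C\lambda w(r)^2.\tag{15}$$
By (9), $1\le w(r)/w(r_+)\le r^2/r_+^2$. Hence
$$U^+=(1+\lambda\epsilon)(U+\lambda D),\qquad0\le\epsilon\le Cw(r)^2/r^2.$$
For small $r_*$, condition (b) shows that the iterates remain in $\Omega$.

Write $r_k=\|x_k\|$ and $\omega(r)=r^2/w(r)$. The sequence $r_k$ is nonincreasing, and $\omega$ is nondecreasing by (9). From (15), $r_{k+1}^{-2}-r_k^{-2}\le C\omega(r_k)^{-2}$. Summing gives
$$k\,r_k^2\ge a\,\omega(r_k)^2\qquad(k\ge1).\tag{16}$$
For $w=r^{2/(1+\nu)}$, this is (13).

For (14), choose integers $k_1<k_2<\cdots$ with $\varepsilon_k\le8^{-j}$ for $k\ge k_j$, and set
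$$\omega(r)=\sum_{j\ge1}2^{-j}\frac{\sqrt r}{\sqrt r+k_{j+1}^{-1/2}}.$$
Then $\omega(0+)=0$, $0\le r\omega'\le\omega/2$, $r^2|\omega''|\le C\omega$, and $\omega(r)\ge a\sqrt r$ on $(0,1]$. So $w=r^2/\omega$ is a width. Inequality (16) first gives $r_k\ge a/k$. Since $\omega(r)/\sqrt r$ is nonincreasing, it then gives $kr_k^2\ge a\,\omega(1/k)^2$. For $k_j\le k<k_{j+1}$,
$$\omega(1/k)^2\ge4^{-j-1}\ge2^{j-2}\varepsilon_k.$$
This proves (14). ∎

### 5.3 Arbitrary step sizes

Condition (a) requires some coordinate to grow at every moment, while (b) requires all coordinates to stay bounded. We let two coordinates rotate slowly on a logarithmic scale. Their angle makes six further coordinates take turns at growing.

**Theorem 5.5** (Optimality for every step rule). For every $\nu\in(0,1)$, there are a model problem on $K_8\subset\mathbb R^9$ with $\nu$-Hölder gradient and a nonempty open set of starting points from which (13) holds for all steps $\lambda_k\in[0,1]$. For every positive sequence $\varepsilon_k\to0$, there are a model problem on $K_8$ and such an open set from which (14) holds for all steps $\lambda_k\in[0,1]$.

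**Proof.** We verify the hypotheses of Lemma 5.4 with $\Lambda=[0,1]$. Choose a smooth partition of unity $\chi_3,\dots,\chi_8$ on the circle and smooth functions $\gamma_3,\dots,\gamma_8$ with values in $[0,5]$. We require that $\gamma_j=5$ on $\operatorname{supp}\chi_j$ and that its mean $\bar\gamma_j$ be at most $\frac9{10}$. Six slightly overlapping arcs allow this, since $\frac56<\frac9{10}$. Let $\Gamma_j$ be a periodic primitive of $\gamma_j-\bar\gamma_j$.

Let $A$ be large. All $O$-constants below are independent of $A$. Put $\zeta=(\ell_1-2A,\ell_2-2A)$, with polar angle $\theta$. Take a smooth $\chi_*$ with values in $[0,1]$, zero on $[0,\frac14]$ and one on $[\frac12,\infty)$. Set
$$\pi_1=\pi_2=\tfrac1{80},\qquad\pi_j=\tfrac1{80}+\tfrac25\chi_*(\|\zeta\|/A)\chi_j(\theta)\quad(3\le j\le8).$$
The Jacobian of $\pi$ is $O(1/A)$, so $\pi$ is a weight for large $A$.

Let $\mathcal O=\{U\ge0:|\|\zeta\|-A|<2\}$, and let $J$ be rotation by a right angle. On $\mathcal O$ define
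$$f(\zeta)=\frac{J\zeta-(\|\zeta\|-A)\zeta}{\|\zeta\|},\qquad
D_i=\begin{cases}(1+U_i)f_i(\zeta)/A,&i=1,2,\\ \gamma_i(\theta)(1+U_i)-U_i,&3\le i\le8.\end{cases}$$
For $i=1,2$ we have $1+U_i\ge e^{A-2}$ and $|f_i|\le3$. Thus $U+D\ge0$ on $\mathcal O$. Every ratio $D_i/(1+U_i)$ is at least $-1$, and for $i\ge3$ it is at least $4$ where $\chi_i>0$. The sum in (a) is therefore at least $-\frac1{10}+\frac85=\frac32$.

Define
$$E_j=\ell_j-A^2\Gamma_j(\theta),\qquad E_*=4+A^2\max_j\|\Gamma_j\|_\infty,$$
and
$$\mathcal U=\big\{U\ge0:\ |\|\zeta\|-A|\le1,\ \ E_j\le E_*\text{ for }3\le j\le8\big\}.$$
This set is compact and has nonempty interior.

To check (b), take $U\in\mathcal U$ and $U^+=(1+\lambda\epsilon)(U+\lambda D)$, with $0\le\epsilon\le A^{-2}$. Then
$$\frac{1+U_i^+}{1+U_i}=1+\lambda\frac{D_i}{1+U_i}+O(\lambda A^{-2}).\tag{17}$$
For $i=1,2$ this gives $\zeta^+=\zeta+\lambda f(\zeta)/A+O(\lambda A^{-2})$. Hence
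$$\|\zeta^+\|-A=(1-\lambda/A)(\|\zeta\|-A)+O(\lambda A^{-2}),\qquad\theta^+-\theta=\lambda A^{-2}\big(1+O(1/A)\big).$$
For large $A$, the first relation preserves $|\|\zeta\|-A|\le1$. For $j\ge3$, (17) and the second relation give
$$\begin{aligned}
\ell_j^+-\ell_j&\le\lambda\big(\gamma_j(\theta)-1+e^{-\ell_j}+O(A^{-2})\big),\\
A^2\big(\Gamma_j(\theta^+)-\Gamma_j(\theta)\big)&=\lambda\big(\gamma_j(\theta)-\bar\gamma_j+O(1/A)\big).
\end{aligned}$$
Thus $E_j^+-E_j\le\lambda(e^{-\ell_j}-\frac1{20})$ for large $A$. If $\ell_j\ge3$, then $E_j^+\le E_j$. If $\ell_j<3$, then $E_j^+\le E_j+1\le E_*$. So $U^+\in\mathcal U$. ∎

### 5.4 Few weakly active constraints

The next two theorems concern unit steps. By Remark 5.2, they apply to exact line search, and to Algorithm 1 with $\lambda_{\max}=1$ and $\delta_1<\frac12$ once $\tau$ is large enough.

**Theorem 5.6** (Two constraints). Let $m\ge2$ and $\lambda_k\equiv1$. For every $\nu\in(0,1)$, some model problem on $K_m$ with $\nu$-Hölder gradient has an orbit satisfying (13). For every positive sequence $\varepsilon_k\to0$, some model problem on $K_m$ has an orbit satisfying (14).

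**Proof.** Let $e_1,e_2$ be the first coordinate vectors of $\mathbb R^m$. Take $\pi_i\equiv1/(2m)$, $\Lambda=\{1\}$ and
$$\mathcal U=\{te_1,\ te_2:\ 4m\le t\le4m+1\}.$$
Put $D(U)=4me_2-U$ near the first segment and $D(U)=4me_1-U$ near the second. On $\mathcal U$, the sum in (a) exceeds $(4m-1)/(2m)>\frac32$. So (a) holds on a neighbourhood. Condition (b) holds with $\epsilon_*=1/(4m)$, and Lemma 5.4 applies. ∎

**Theorem 5.7** (One constraint). For every $\nu\in(0,1)$, some model problem on the rectangle $K_1$ with $\nu$-Hölder gradient has a unit-step orbit with $g(x_k)\ge e^{-C\sqrt k}$ for all $k\ge1$.

**Proof.** Take $\pi\equiv\frac14$ and $w(r)=r^p$, where $p=2/(1+\nu)$. We first prescribe the orbit. Start at $x_0=(s_0,0)$, and write $x_k=(s_k,u_k)$, $r_k=\|x_k\|$, $w_k=w(r_k)$ and $v_k=u_k+w_k$. Set
$$x_{k+1}=\begin{cases}x_k+v_k(-1,8),&v_k\le s_k/200\quad\text{(a climb)},\\(s_k/10,\,0),&\text{otherwise}\quad\text{(a reset)}.\end{cases}$$
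By induction, $0\le u_k\le s_k/20$ and $s_k\le r_k\le2s_k$. Choose $s_0>0$ so small that $w_k\le s_k/400$ for all $k$.

Put $d_k=x_{k+1}-x_k$. A climb satisfies
$$\langle x_{k+1},d_k\rangle\le-v_ks_k+73v_k^2\le-\tfrac14w_kr_k,\qquad\langle F(x_k),d_k\rangle\le-2r_k^2.$$
A reset satisfies
$$\langle x_{k+1},d_k\rangle=-\tfrac9{100}s_k^2\le-\tfrac14w_kr_k,\qquad\langle F(x_k),d_k\rangle\le\tfrac15s_k^2-\tfrac74r_k^2\le-\tfrac{31}{20}r_k^2.$$
In both cases $r_{k+1}\le r_k$ and $s_k-s_{k+1}\ge w_k$. A climb makes $u$ positive and multiplies it by at least $9$. So resets occur infinitely often, and $x_k\to0$.

Next we realize this orbit. Let $x\in K_1$ with $\|x-x_k\|\le\epsilon w_k$. Replacing $x_k$ by $x$ changes $\langle x_{k+1},x_{k+1}-x_k\rangle$ by at most $\epsilon w_kr_k$. It changes $\langle F(x_k),x_{k+1}-x_k\rangle/\|x_k\|^2$ by $O(\epsilon)$, because $|u_{k+1}-u_k|\le8v_k$ and $v_k\ge w_k$. For some fixed $\epsilon<\frac14$, we therefore have $x_{k+1}\in Y(x)$ on all these balls.

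The balls are disjoint and accumulate only at $0$. Let $\chi$ be a smooth bump in the unit ball, with values in $[0,1]$ and $\chi(0)=1$. Then
$$y(x)=\sum_k\chi\Big(\frac{x-x_k}{\epsilon w_k}\Big)x_{k+1}$$
lies in $Y(x)$, and $y/r$ is $w$-regular. Proposition 5.3 gives a model problem with $y_\alpha(x_k)=x_{k+1}$.

It remains to count steps. A *cycle* starts at a point $(s,0)$ and ends with the next reset. Its climbs lower the first coordinate by $u_k/8\le s/160$ in total. Hence $s_k\ge s/2$ until the reset, and the next cycle starts with first coordinate in $[s/20,s/10]$.

Each climb satisfies $u_{k+1}+s^p\le9(u_k+s^p)$, so $v_k\le9^is^p$ after $i$ climbs. A reset needs $v_k>s/400$. Cycle $j=0,1,\dots$ has $s\le10^{-j}$, and thus contains at least $(p-1)j-3$ steps. Index $k$ therefore lies in a cycle with $j\le C\sqrt k$. There $r_k\ge\frac12s_020^{-j}$, which proves the bound. ∎

## 6. Conclusion

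Under the hypotheses of [3, Theorem 5.18], the best general bound on the gap is $o(1/k)$. A stronger error bound cannot improve it, since the gap in our examples equals $\tau\|x-x^*\|^2$. A different line search on $[0,1]$ cannot improve it either. A linear rate does follow from a Lipschitz-type condition, for every $\alpha$. When $\nabla g$ is Lipschitz near the solution, it also follows from strict complementarity on a polyhedron.

Three questions remain. The first is the least number of weakly active constraints that defeats every step rule, which lies between two and eight by Theorems 4.4 and 5.5. The second is whether the lower bounds persist when the direction condition is strengthened to strong $\nabla$-monotonicity [8]. The third concerns methods that change $\alpha$ or the metric during the run, which our examples do not cover.
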